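\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\spn}{span}

\title{Sums of analytic kernels with a quasi-convex Chebyshev error\\ are linear or rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Written in terms of poles and residues, a rational function is a sum of simple terms, and the quasi-convexity of its maximal deviation is invisible. It appears only after a change of parameters. We determine which other sums hide the same property. Consider sums of $k\ge2$ terms taken from a real analytic kernel, with any number of variables and of nonlinear parameters. Suppose that on some open piece of the family a continuous open change of parameters, independent of the target, makes the maximal deviation quasi-convex for every continuous target. We prove that, on a smaller piece, the family is either linear or a generalised rational family whose denominators are the polynomials in one fixed function. The converse also holds. For a one-parameter kernel with infinite-dimensional span and no added linear part, the condition is that the reciprocals of the kernel span a two-dimensional space. Hence no such change of parameters exists for exponential sums, or for one-hidden-layer networks with an analytic non-rational activation, once there are two terms. A separate argument excludes free knot splines.
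\end{abstract}

\section{Introduction}

Let $I\subset\RR^d$ be compact, let $\gamma(z,t)$ be a kernel with parameter $z\in\RR^p$, and let $U$ be a finite-dimensional space of functions, possibly $\{0\}$. For $a=(u,c,w)$ with $u\in U$, $c_j\in\RR\setminus\{0\}$ and $w_j\in\RR^p$, put
\begin{equation}\label{family}
F(a,t)=u(t)+\sum_{j=1}^k c_j\,\gamma(w_j,t).
\end{equation}
Given $f\in C(I)$, the Chebyshev approximation problem is
\begin{equation}\label{problem}
\min_a\ \Psi^f(a),\qquad \Psi^f(a)=\max_{t\in I}|f(t)-F(a,t)|.
\end{equation}
This form covers many standard nonlinear models. The kernels $1/(t-z)$, $e^{zt}$ and $(t-z)_+^m$ give rational functions, exponential sums and free knot splines. Ridge kernels give neural networks with one hidden layer. For $d=p=1$ the sums are the $\gamma$-polynomials of Hobby and Rice \cite{HR,Braess}.

The rational case has a special advantage. If poles and residues are replaced by the coefficients of the numerator and denominator, the sublevel sets of $\Psi^f$ become convex. Cheney and Loeb \cite{CL} proved this for arbitrary ratios of linear forms, the \emph{generalised rational} functions. D\'iaz Mill\'an, Sukhorukova and Ugon \cite{DSU} strengthened it to pseudo-convexity and based a projection method on it. Quasi-convexity also allows the problem to be solved by bisection, in one or several variables \cite{PSSU,DPSU}. For this reason these papers present rational approximation as a tractable alternative to free knot splines.

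It is natural to look for the same advantage in other models. Peiris and Sukhorukova \cite{PS} set out to identify the Chebyshev problems that are quasi-convex, and showed that it suffices for the approximation to be quasi-affine in its parameters. That test concerns the parameters in which a model happens to be written, and sums of partial fractions fail it. The real question is whether \emph{some} choice of parameters works.

Spurious local minima, which are known for certain networks and losses \cite{CK}, cannot settle this question in general. For instance, univariate exponential sums with distinct exponents and nonzero coefficients form a varisolvent family, so each of their local best approximations is global \cite{Braess}.

This paper answers the question for all analytic kernels and all $k\ge2$. The change of parameters may be local, merely continuous, and redundant. It must be an open map and must not depend on $f$. Theorem~\ref{main} states that it exists exactly when a piece of the family is linear or has the form
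\[
\frac{a_1g_1(t)+\dots+a_lg_l(t)}{b_0+b_1\tau(t)+\dots+b_n\tau(t)^n}
\]
with fixed functions $g_i$ and $\tau$ and free coefficients. Thus partial fractions in one hidden variable are the only nonlinear source of quasi-convexity for such sums. We know of no earlier classification of this kind.

The proof uses several classical ideas. Straightening families of hypersurfaces is the subject of web geometry \cite{BB}. The connection and the linear equation in Lemma~\ref{structure} are standard in projective differential geometry \cite{Eastwood}. The smoothing step in Lemma~\ref{analytic} comes from the theory of functional equations \cite{Jarai}, and Fact~\ref{products} is a linear analogue of Vosper's theorem \cite{BSZ}. The new ingredient is an analysis of the connection as one coefficient $c_j$ tends to zero.

Section~2 fixes the definitions. Section~3 states the theorem and reduces it to a differential equation, which is solved in Section~4. Section~5 treats one-parameter kernels, networks and splines. Section~6 gives examples and Section~7 concludes.

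\section{Preliminary results}

The set $I$ is the closure of its nonempty interior and lies in a connected open set $\cO\subset\RR^d$. The set $W\subset\RR^p$ is open and connected, and $\gamma\not\equiv0$ is real analytic on $W\times\cO$. The space $U$ has dimension $r$ and consists of analytic functions on $\cO$.

We write $\FF$ for the field of quotients of real analytic functions on $\cO$. The space of polynomials of degree at most $n$ in one variable is $\Pi_n$, with $\Pi_{-1}=\{0\}$. For $\tau\in\FF$, we put $\Pi_n(\tau)=\{Q(\tau):Q\in\Pi_n\}$. A function is \emph{quasi-affine} if it is both quasi-convex and quasi-concave.

Abbreviate $\gamma(z,\cdot)$ to $\gamma(z)$, and set
\[
L(z)=\spn\{\gamma(z),\partial_{z_1}\gamma(z),\dots,\partial_{z_p}\gamma(z)\},\qquad T(w)=U+L(w_1)+\dots+L(w_k).
\]
Then $T(w)$ is the image of the differential of $a\mapsto F(a,\cdot)$. Let $N=\max_w\dim T(w)$. The maximum is attained on an open dense set.

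Near a parameter in this set, choose $t_1,\dots,t_N\in I$ such that evaluation at these points is an isomorphism $T(w)\to\RR^N$. By the constant rank theorem, $F(a,t)=\Phi(y,t)$, where $y_i=F(a,t_i)$ and $\Phi$ is analytic. The resulting $N$-dimensional manifold $\{\Phi(y,\cdot)\}\subset C(I)$, with coordinates $y$, is called a \emph{patch}. We put $\xi_i=\partial\Phi/\partial y_i$. These functions form the Lagrange basis of the tangent space $T(w)$.

\begin{definition}\label{def}
The family \eqref{family} is \emph{convexifiable} if there are an open convex set $\Omega\subset\RR^m$ and a continuous open map $\pi$ from $\Omega$ to some patch such that $x\mapsto\|f-\pi(x)\|_\infty$ is quasi-convex for every $f\in C(I)$.
\end{definition}

This includes every homeomorphic change of parameters on any small piece of a patch. It also includes redundant parameters, such as the unnormalised coefficients of a ratio.

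For subspaces $A,B\subset\FF$, let $AB$ be the span of the products of their elements. We include a proof of the next statement in the form we need (compare \cite{BSZ}).

\begin{fact}\label{products}
Let $A,B\subset\FF$ be nonzero finite-dimensional spaces.
\begin{enumerate}
\item[(i)] $\dim AB\ge\dim A+\dim B-1$.
\item[(ii)] If $\tau$ is nonconstant and $\dim(B+\tau B)=\dim B+1$, then $B=\beta\,\Pi_{\dim B-1}(\tau)$ for some $\beta\in\FF$.
\item[(iii)] If equality holds in (i) and both dimensions are at least $2$, then $A=\alpha\,\Pi_{\dim A-1}(\tau)$ and $B=\beta\,\Pi_{\dim B-1}(\tau)$ for some $\alpha,\beta\in\FF$ and one nonconstant $\tau\in\FF$.
\end{enumerate}
\end{fact}
\begin{proof}
(i) Expand at a point where all the functions are analytic, and fix a monomial order. The number of lowest exponents occurring in a space equals its dimension, and lowest exponents add under multiplication. Finite nonempty subsets of an ordered group satisfy $|X+Y|\ge|X|+|Y|-1$.

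(ii) If $\dim B>1$, the space $B'=B\cap\tau^{-1}B$ has dimension $\dim B-1$, and $B'+\tau B'\subset B$. By (i) this inclusion is an equality. Use induction.

(iii) Choose a point at which the functions are analytic and neither space vanishes identically. Let $A'$ consist of the elements of $A$ that vanish there. Then $A'B\ne AB$, so equality holds in (i) for $A'$ and $B$. Repeating this, we reach a two-dimensional subspace, which is a multiple of some $\Pi_1(\tau)$. Part (ii) now gives the form of $B$. By (i), $\dim A\,\Pi_i(\tau)$ increases by at least one with each $i$. The value at $i=\dim B-1$ forces the first increase to be exactly one, so (ii) applies to $A$.
\end{proof}

\begin{fact}\label{arc}
Let $T$ be a space of analytic functions on $\cO$ of dimension $N\ge2$.
\begin{enumerate}
\item[(i)] There is an analytic arc $t(s)$ in the interior of $I$ on which every nonzero element of $T$ has at most $N-1$ zeros, counted with multiplicity. This property persists under small analytic perturbations of $T$.
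\item[(ii)] If $\mu:T\to\FF$ is linear and $\mu(g)g\in T$ for all $g\in T$, then every $\mu(g)$ is constant.
\end{enumerate}
\end{fact}
\begin{proof}
Take an analytic arc through $N$ points of a ball at which the evaluations on $T$ are independent. The Wronskian of a basis along the arc is not identically zero. A short subarc on which it does not vanish proves (i).

For (ii), polarisation gives $\mu(g)g'+\mu(g')g\in T$. Hence every $\mu(g)$ is analytic wherever some element of $T$ is nonzero, in particular on the arc. An open set of $g\in T$ have $N-1$ simple zeros on the arc. For such $g$, the element $\mu(g)g$ of $T$ vanishes at these zeros, so it is a multiple of $g$. Linearity completes the proof.
\end{proof}

\section{Approximation by sums of kernels}

\begin{theorem}\label{main}
Let $k\ge2$. Under the assumptions of Section~2, the following are equivalent.
\begin{enumerate}
\item[(i)] The family \eqref{family} is convexifiable.
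\item[(ii)] There are a finite-dimensional space $V\subset\FF$, a nonconstant $\tau\in\FF$ and an integer $n\ge0$ with $N=\dim V+n$ such that
\[
(P,Q)\longmapsto P/Q(\tau)
\]
is a continuous open map from a nonempty open subset of $V\times\Pi_n$ to a patch.
\end{enumerate}
If (i) holds, one can take either $n=0$, so that the family is linear, or $n\ge k$.
\end{theorem}

In this section we prove that (ii) implies (i), and we derive a differential equation from (i).

\begin{lemma}\label{quasiaffine}
Let $\Omega$ be open and convex, let $\pi:\Omega\to C(I)$ be continuous, and put $e_t(x)=\pi(x)(t)$. The functions $\|f-\pi(\cdot)\|_\infty$ are quasi-convex for all $f\in C(I)$ if and only if every $e_t$ is quasi-affine.

If $e_t$ is quasi-affine and is an open map, then its level set through $x$ is the intersection of $\Omega$ with a hyperplane. This hyperplane separates the larger values from the smaller ones and depends continuously on $x$.
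\end{lemma}
\begin{proof}
Sufficiency is the observation of \cite{PS}: a supremum of quasi-convex functions is quasi-convex. For necessity, fix three collinear points and a number $E$ larger than twice the norm of $\pi$ at each of them. Let $\chi$ be a tent function of height one centred at $t$. As its support shrinks, $\|\pi(x)\pm E\chi\|_\infty\to E\pm e_t(x)$ at the three points. So $e_t$ and $-e_t$ are quasi-convex.

If $e_t$ is open, the sets $\{e_t<e_t(x)\}$ and $\{e_t>e_t(x)\}$ are nonempty, open and convex. Every point of the level set lies in the closure of both. Hence they have a unique separating hyperplane, and it meets $\Omega$ in the level set. Uniqueness gives continuity.
\end{proof}

\begin{proof}[Proof that (ii) implies (i)]
Take a ball $\Omega$ in the given open subset of $V\times\Pi_n$. For a dense set of $t\in I$, the function $\tau$ and the elements of $V$ are analytic at $t$, and $V$ does not vanish identically there. For these $t$ we have $Q(\tau(t))\ne0$ on $\Omega$, since otherwise $P(t)=0$ for an open set of $P$. So $e_t$ is linear-fractional and hence quasi-affine. By continuity this holds for all $t\in I$, and Lemma~\ref{quasiaffine} applies.
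\end{proof}

\begin{lemma}\label{analytic}
If the family is convexifiable and $N\ge2$, then an open subset of a patch has an analytic chart $x$ in which all level sets of all the functions $\Phi(\cdot,t)$ are convex.
\end{lemma}
\begin{proof}
\emph{Step 1: a continuous chart.} Fix a point of $\Omega$. The map $(e_{t_1},\dots,e_{t_N})=y\circ\pi$ is open, so the $N$ level hyperplanes through this point realise all sign patterns. Their normals are therefore independent.

Take an $N$-dimensional affine slice through the point, transversal to the intersection of these hyperplanes. By Lemma~\ref{quasiaffine}, transversality persists nearby, so $\pi$ is injective on a small ball in the slice. By invariance of domain, its inverse is a continuous chart $x$ on an open subset of the patch. The level sets are convex in this chart. Below, a \emph{chord} means a chord of this ball, which we shrink as needed.

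\emph{Step 2: many chords are analytic.} Let $y^0$ be the centre and take the arc of Fact~\ref{arc}(i). Choose $v\in\RR^N$ such that $\langle\xi(y^0,t(s)),v\rangle$ has $N-1$ simple zeros $s_1^0,\dots,s_{N-1}^0$ in the interior of the arc.

Call two distinct points $b,b'$ near $y^0$ \emph{admissible} if the direction of $b'-b$, in the coordinates $y$, lies in a fixed small open neighbourhood of the directions $\pm v$. Then $\Phi(b',t(s))-\Phi(b,t(s))$ has one simple zero $s_i$ near each $s_i^0$, depending analytically on $(b,b')$. The equations
\[
\Phi(y,t(s_i))=\Phi(b,t(s_i)),\qquad i=1,\dots,N-1,
\]
have independent gradients. They define an analytic curve $\ell(b,b')$ that depends analytically on $(b,b')$. In the chart $x$ this curve is convex, so it is the chord through $b$ and $b'$.

At any point of such a curve, the tangent determines the numbers $s_i$, by Fact~\ref{arc}(i). Hence two different curves of this kind are never tangent.

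\emph{Step 3: addition is analytic.} Let $\ell_0$ be the curve through $y^0$ defined by the $s_i^0$. Let $E$ be the level set through $y^0$ for one further point of the arc. It is an analytic hypersurface transversal to $\ell_0$, and in the chart $x$ it is a hyperplane section. On one side of $E$, compose $x$ with a projective map that sends this hyperplane to infinity. Call the new chart $X$. Level sets are still convex in it.

Choose distinct points $b_0,b_1,b_2$ of $\ell_0$ on this side. Take them close to $y^0$ and much closer to one another. Then move $b_2$ slightly off $\ell_0$. Define $m(b_1,b_2)$ by
\begin{equation}\label{add}
X(m(b_1,b_2))=X(b_1)+X(b_2)-X(b_0),
\end{equation}
where $b_1,b_2$ vary in small neighbourhoods and $b_0$ is fixed. Put $o_i=\ell(b_0,b_i)\cap E$. By the parallelogram rule,
\[
m(b_1,b_2)=\ell(b_1,o_2)\cap\ell(b_2,o_1).
\]
All four pairs used here are admissible, and the last two curves are different. By Step~2 and the implicit function theorem, $m$ is analytic. It is injective in each argument, so after shrinking the neighbourhoods both of its partial Jacobians are invertible.

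\emph{Step 4: the chart is analytic.} Integrate \eqref{add} against a smooth bump function of $b_2$ with integral one, and substitute $b=m(b_1,b_2)$ in the integral. This shows that $X$ is smooth near $b_1$. By \eqref{add}, it is then smooth near $m(b_1,b_2)$. Since $X$ is open, Sard's theorem lets us fix $b_1$ with $DX(b_1)$ invertible. Differentiating \eqref{add} gives
\[
DX(m(b_1,b_2))=DX(b_1)\,\big(\partial_{b_1}m(b_1,b_2)\big)^{-1}.
\]
The right side is invertible and analytic in $b_2$, and $b_2\mapsto m(b_1,b_2)$ is an analytic local diffeomorphism. So $X$ is an analytic chart near $m(b_1,b_2)$.
\end{proof}

From now on $x$ denotes this analytic chart, $\Hess_x$ is the Hessian in it, and $\partial_i=\partial/\partial y_i$. The exterior derivative $d$ acts on the parameters, with $t$ fixed. For one-forms we write $\theta\odot\eta=\theta\otimes\eta+\eta\otimes\theta$.

\begin{lemma}\label{structure}
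On the domain of $x$ there are analytic symbols $\Gamma^l_{ij}=\Gamma^l_{ji}$, independent of $t$, and a one-form $\mu$ with $\mu_i(y,\cdot)\in\FF$, such that
\begin{equation}\label{eq}
\partial_i\partial_j\Phi=\sum_l\Gamma^l_{ij}\xi_l+\mu_i\xi_j+\mu_j\xi_i,\qquad\sum_j\Gamma^j_{ij}=0.
\end{equation}
At each point, this linear system has no other solution. Wherever $\xi\ne0$, the form $\mu$ is analytic and $d\mu\wedge d\Phi=0$.

Let $\nabla$ be the connection with symbols $\Gamma$, let $S=\mathrm{Ric}(\nabla)/(N-1)$, and put $\kappa=|\det(\partial x/\partial y)|^{-1/(N+1)}$. Then
\begin{equation}\label{gauge}
\Hess_x\Phi=(\mu+d\log\kappa)\odot d\Phi,\qquad \nabla^2(\kappa g)+\kappa g\,S=\kappa\Hess_xg
\end{equation}
for every smooth function $g$.
\end{lemma}
\begin{proof}
A convex smooth hypersurface is a piece of a hyperplane. So, where $\xi\ne0$, the form $\Hess_x\Phi$ vanishes on $\ker d\Phi$. It therefore equals $\mu^0\odot d\Phi$ for a unique analytic form $\mu^0$. On a level set, this equation says that $\mu^0$ restricts to $d\log|\mathrm{grad}_x\Phi|$. Hence $d\mu^0\wedge d\Phi=0$.

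Let $\Gamma^0$ be the symbols, in the coordinates $y$, of the flat connection of the chart $x$. Their trace is $-(N+1)\theta$, where $\theta=d\log\kappa$. Put
\[
\Gamma^l_{ij}=(\Gamma^0)^l_{ij}+\theta_i\delta^l_j+\theta_j\delta^l_i,\qquad\mu=\mu^0-\theta.
\]
This gives \eqref{eq} and the first identity in \eqref{gauge}. The case $i=j$ of \eqref{eq} shows that $\mu_i(y,\cdot)\in\FF$. In a solution of the homogeneous system, $\mu$ is independent of $t$ by Fact~\ref{arc}(ii). The trace condition then forces $\mu=0$ and $\Gamma=0$.

The product rule gives $\nabla^2(\kappa g)=g\nabla^2\kappa+\kappa\Hess_xg$. Set $S'=-\nabla^2\kappa/\kappa$. Taking $g$ affine in $x$, we see that $\nabla^2\varphi=-S'\varphi$ has a solution with any prescribed value and differential at a point. Apply the Ricci identity to the solutions that vanish at this point. It gives $R^l{}_{hij}=\delta^l_iS'_{jh}-\delta^l_jS'_{ih}$, and contraction gives $S'=S$.
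\end{proof}

\section{Proof of the classification}

Assume (i) of Theorem~\ref{main}. If an open part of the patch is an open subset of a linear space, then (ii) holds with $n=0$. We exclude this case from now on. In particular $N\ge2$, because the family is a cone.

Write $\gamma_j=\gamma(w_j)$, and put
\[
K_j^0=U+\sum_{i\ne j}L(w_i),\qquad K_j=K_j^0+\RR\gamma_j.
\]
Suppose that $\gamma_j\in K_j^0$ on an open set of $w$. Fix the other $w_i$. By analyticity, $K_j^0$ then contains every $\gamma(z)$, and the patch is linear. So for generic $w$ we have $\gamma_j\notin K_j^0$. For generic $w$ the spaces $L(w_i)$ also have equal dimensions, so that $N\le\dim K_j^0+\dim L(w_j)\le2\dim K_j^0$. Hence
\begin{equation}\label{count}
2\dim K_j-1\ge N+1.
\end{equation}

We work in a small product neighbourhood of such a generic parameter $(u^0,c^0,w^0)$, lying over the domain of $x$. Functions and forms on the patch are identified with their pull-backs to this neighbourhood. We also fix a ball $D\subset I$ on which no $\gamma_j$ vanishes. For $t\in D$ we have $\xi\ne0$.

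\subsection{Dependence on the linear coefficients}

Let $\cP_m$ be the class of homogeneous polynomials of degree $m$ in $1/c_1,\dots,1/c_k$ whose coefficients are analytic functions of $w$ and, possibly, of $t\in D$.

\begin{lemma}\label{poles}
In the coordinates $y$, the components of $\Gamma$ and $\mu$ lie in $\cP_1$, and those of $S$ lie in $\cP_2$. Write $\mu=\sum_jc_j^{-1}\mu^j$, and regard each $\mu^j$ as a linear map $T(w)\to\FF$. Then
\begin{equation}\label{kernel}
\mu^j(g)\,g\in T(w)\qquad\text{for all }g\in K_j.
\end{equation}
\end{lemma}
\begin{proof}
The Lagrange basis $\xi$ depends only on $w$, so it lies in $\cP_0$. Any $g\in T(w)$ can be written as
\begin{equation}\label{lift}
g=\delta u+\sum_j\big(\delta c_j\,\gamma_j+\partial_z\gamma(w_j)\,\eta_j\big).
\end{equation}
It is then the image of the parameter velocity $(\delta u,\delta c,(\eta_j/c_j)_j)$. For $g=\xi_i$ we can choose $\delta u,\delta c,\eta$ as analytic functions of $w$. This lifts $\partial_i$ to a vector field that maps $\cP_m$ into $\cP_{m+1}$. In particular, $\partial_i\partial_j\Phi\in\cP_1$.

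For fixed $w$, the linear system \eqref{eq} has coefficients independent of $u$ and $c$. It is uniquely solvable for an open set of $c$. So it is solvable for the coefficient of each $1/c_j$ separately, and its solution is a linear form in the $1/c_j$. The coefficients of this form are analytic in $w$, since they can be recovered from $k$ fixed values of $c$. Thus $\Gamma,\mu\in\cP_1$, and the curvature lies in $\cP_2$.

Now take a curve of parameters whose velocity is given by \eqref{lift}, and compute the second derivative of $F$ along it modulo $T(w)$. By \eqref{family} and \eqref{eq}, respectively, it equals the two sides of
\[
\sum_jc_j^{-1}\,\partial_z^2\gamma(w_j)(\eta_j,\eta_j)\equiv2\sum_jc_j^{-1}\mu^j(g)\,g\pmod{T(w)}.
\]
If $g\in K_j$, we may take $\eta_j=0$. Comparing the coefficients of $1/c_j$ proves \eqref{kernel}.
\end{proof}

\begin{lemma}\label{form}
For $t\in D$ there are analytic functions $\lambda_j(w,t)$, $\alpha_j(t)$ and $q(w,t)>0$, with $q(w^0,t)=1$, such that
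\begin{equation}\label{mu}
\mu=\sum_j\alpha_j\frac{dc_j}{c_j}-d\log q+\Big(\sum_j\frac{\lambda_j}{c_j}\Big)dF.
\end{equation}
Moreover, $\mu^j(g)=\lambda_jg$ for $g\in K_j^0$, and $\mu^j(\gamma_j)=\lambda_j\gamma_j+\alpha_j$.
\end{lemma}
\begin{proof}
On the parameter space,
\[
dF=du+\sum_i\big(\gamma_i\,dc_i+c_i\,\partial_z\gamma(w_i)\,dw_i\big),\qquad\mu=\sum_jc_j^{-1}\theta_j,
\]
where $\theta_j$ is obtained by applying $\mu^j$ to the coefficients of $dF$. The coefficients of $\theta_j$ and $dF$ are polynomial in $c$. So $d\mu\wedge dF=0$ is an identity between Laurent polynomials in $c$.

Multiply this identity by $c_j^2$ and set $c_j=0$ in the coefficients. We obtain $dc_j\wedge\theta_j\wedge dF=0$ there. Since $k\ge2$, the forms $dc_j$ and $dF$ are independent. Hence $\theta_j\equiv\lambda_j\,dF$ modulo $dc_j$ at $c_j=0$. The coefficient of $dc_i$, for $i\ne j$, shows that $\lambda_j=\mu^j(\gamma_i)/\gamma_i$ depends only on $(w,t)$. The remaining coefficients give $\mu^j(g)=\lambda_jg$ on $K_j^0$.

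Put $\alpha_j=\mu^j(\gamma_j)-\lambda_j\gamma_j$ and $\rho=\sum_j\big(\mu^j(\partial_z\gamma(w_j))-\lambda_j\partial_z\gamma(w_j)\big)dw_j$. These depend only on $(w,t)$, and
\[
\mu=\omega+\Big(\sum_j\frac{\lambda_j}{c_j}\Big)dF,\qquad\omega=\sum_j\alpha_j\frac{dc_j}{c_j}+\rho.
\]
Thus $d\omega\wedge dF=0$. The terms containing $dc_i\wedge dc_j$ give $\gamma_j\,d\alpha_i/c_i=\gamma_i\,d\alpha_j/c_j$, so every $d\alpha_j$ is zero. The terms containing $dc_1$ then give $d\rho=0$. Define $q$ by $d\log q=-\rho$ and $q(w^0,t)=1$.
\end{proof}

\begin{lemma}\label{monodromy}
Each $\alpha_j$ is constant, and each $\lambda_j$ is zero.
\end{lemma}
\begin{proof}
Fix $u$ and $w$, and let only $c$ vary. Then $dy_i=\sum_j\gamma_j(t_i)\,dc_j$. Consider the linear system
\begin{equation}\label{system}
d\varphi=\sum_i\varphi_i\,dy_i,\qquad d\varphi_i=\sum_h\Big(\sum_l\Gamma^l_{ih}\varphi_l-S_{ih}\varphi\Big)dy_h
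\end{equation}
for $(\varphi,\varphi_1,\dots,\varphi_N)$. It does not involve $t$, and its coefficients are polynomials in the $1/c_j$. By \eqref{gauge}, it has $N+1$ independent solutions for real $c$ near $c^0$. Its integrability condition therefore holds identically, and it defines a flat holomorphic connection on $(\CC\setminus\{0\})^k$. Up to conjugacy, the monodromy along a loop depends only on the winding numbers of the loop.

Fix $t\in D$ and consider a complex line in $c$-space on which $\sum_j\gamma_j(t)\,dc_j=0$. Along it, $\sum_i\xi_i\,dy_i=0$ and $d\xi_i=0$. Contracting \eqref{eq} with $dy$ and using \eqref{mu}, we get
\[
\sum_{h,l}\Gamma^l_{ih}\xi_l\,dy_h=-\xi_i\sum_j\alpha_j(t)\frac{dc_j}{c_j}.
\]
This is an identity between Laurent polynomials, so it is valid for complex $c$. It shows that
\[
\varphi=0,\qquad\varphi_i=\xi_i(w,t)\prod_jc_j^{-\alpha_j(t)}
\]
is a nonzero solution of \eqref{system} along the line.

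Since $k\ge2$, we can choose the line to cross $\{c_j=0\}$ transversally at a point whose other coordinates are nonzero. A small loop around this point winds once around $c_j=0$ and around no other coordinate hyperplane. Hence $e^{-2\pi\sqrt{-1}\,\alpha_j(t)}$ is an eigenvalue of a matrix that does not depend on $t$. Since $\alpha_j$ is continuous on $D$, it is constant.

By Lemma~\ref{form}, $\mu^j(g)-\lambda_jg$ is now constant for every $g\in K_j$. So \eqref{kernel} gives $\lambda_jg^2\in T(w)$ on $K_j$, and polarisation gives $\lambda_jK_jK_j\subset T(w)$. If $\lambda_j(w,\cdot)\ne0$, Fact~\ref{products}(i) implies $2\dim K_j-1\le N$. This contradicts \eqref{count}.
\end{proof}

\subsection{The family is generalised rational}

\begin{proposition}\label{ratio}
There are spaces $V,H\subset\FF$ with $\dim V+\dim H=N+1$ such that the pairs $(q(w)F(a),q(w))$ lie in $V\times H$. The lines spanned by these pairs identify an open part of the patch analytically with an open subset of the projective space of $V\times H$. Moreover,
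\begin{equation}\label{inV}
q(w)\gamma_j\in V,\qquad q(w)U\subset V.
\end{equation}
\end{proposition}
\begin{proof}
Put $G=\kappa^{-1}q\prod_j|c_j|^{-\alpha_j}$. By Lemmas~\ref{form} and \ref{monodromy}, $\mu+d\log\kappa=-d\log G$. In particular, $G$ is a function on the patch for each $t\in D$. The first identity in \eqref{gauge} becomes
\begin{equation}\label{hess}
\Hess_x(G\Phi)=\Phi\,\Hess_xG.
\end{equation}

Use subscripts for derivatives in $x$. The third derivatives of $G\Phi$ and of $G$ are symmetric, so \eqref{hess} gives $\Phi_lG_{ij}=\Phi_iG_{lj}$. Hence $G_{ij}=sG\,\Phi_i\Phi_j$ for a function $s$. Differentiate once more, and use the symmetry of $G_{ijl}$ together with $G\Phi_{ij}=-G_i\Phi_j-G_j\Phi_i$. The result is $s_l\Phi_i=s_i\Phi_l$. So $s$ is constant on the level sets of $\Phi(\cdot,t)$.

On the other hand, the second identity in \eqref{gauge} gives
\[
s\,\xi\otimes\xi=G^{-1}\Hess_xG=-\nabla\mu+\mu\otimes\mu+S.
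\]
By Lemma~\ref{poles}, $s\in\cP_2$. Choose $e\in\RR^k$ with all $e_j\ne0$ and $\sum_je_j\gamma_j(t)=0$. The rational function $\vartheta\mapsto s(c+\vartheta e)$ is constant and tends to zero at infinity. Therefore $s=0$, and both $G$ and $G\Phi$ are affine in $x$:
\[
(G\Phi,G)=(g_0,h_0)+\sum_{i=1}^Nx_i\,(g_i,h_i),
\]
where $g_i,h_i$ are functions of $t\in D$. These $N+1$ pairs are linearly independent, since otherwise $\Phi$ would be constant along a curve.

The factor $G/q$ does not depend on $t$. So the positive multiples of the pairs $(qF,q)$ fill an open subset of the span of the $(g_i,h_i)$. Multiplying $(u,c)$ by a number near $1$ multiplies $qF$ by that number and leaves $q$ unchanged. Hence this span is a product $V\times H$. Varying $u$ and $c$ separately gives \eqref{inV}.

Finally, $H$ is spanned by $q(w^0)=1$ and the derivatives of $q$ at $w^0$. These are values of the maps $-\mu^j$, so they belong to $\FF$. In the same way $V\subset F(u^0,c^0,w^0)H+T(w^0)\subset\FF$. All identities extend from $D$ to $\cO$.
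\end{proof}

\subsection{The denominator}

If $\dim H=1$, the patch is linear. So $\dim H\ge2$. Fix $t^*\in D$ and rescale each $q(w)$ so that $q(w,t^*)=1$. Then $w\mapsto q(w)$ is a submersion into the affine space $\{h\in H:h(t^*)=1\}$.

\begin{lemma}\label{factor}
We have $q(w)=\prod_jq_j(w_j)$, where $q_j(w_j)=q(w_1^0,\dots,w_j,\dots,w_k^0)$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ be a normal projective model of the field generated over $\CC$ by $V$ and $H$. By \eqref{inV}, this field contains $U$ and all the $\gamma(w_j)$. Fix bases of $V$, $H$ and $U$, and let $\mathcal B$ be the finite set of prime divisors of $\mathcal X$ that are zeros or poles of their elements.

Along a prime divisor $Z\notin\mathcal B$, all elements of the three spaces have nonnegative order. Those elements of $V$, or of $H$, that vanish along $Z$ form a proper subspace. Put $m_Z(z)=\max\{0,-\ord_Z\gamma(z)\}$. We claim that, for almost every $w$,
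\begin{equation}\label{orders}
\ord_Zq(w)=\sum_jm_Z(w_j)\qquad\text{for all }Z\notin\mathcal B.
\end{equation}

By \eqref{inV}, $\ord_Zq(w)\ge\max_jm_Z(w_j)$. For a fixed nonzero $h\in H$, the $P\in V$ that share a zero outside $\mathcal B$ with $h$ lie in finitely many proper subspaces. So, by Proposition~\ref{ratio} and Fubini's theorem, for almost every $w$ there is $(u,c)$ such that $qF$ and $q$ have no such common zero. At a zero $Z\notin\mathcal B$ of $q$ we then have
\[
\ord_Zq=-\ord_ZF\le\max_jm_Z(w_j).
\]

It remains to replace the maximum by the sum. For fixed $Z\notin\mathcal B$, the set of $w_j$ with $m_Z(w_j)>0$ is null. Indeed, for such $w_j$ and any other $w_i$, the function $q(w)$ lies in a fixed proper subspace of $H$. Each $\gamma(w_i)$ has only finitely many poles. By Fubini's theorem again, for almost every $w$ no two of the $\gamma(w_j)$ share a pole outside $\mathcal B$. This proves \eqref{orders}.

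For $Z\in\mathcal B$, the number $\ord_Zq(w)$ equals the least order of an element of $H$, for almost every $w$. Consequently, for almost every pair $(w,w')$, the function
\[
\frac{q(w)\,q(w')^{k-1}}{\prod_jq(w'_1,\dots,w_j,\dots,w'_k)}
\]
has no zeros or poles on $\mathcal X$. It is therefore constant, and its value at $t^*$ is $1$. By continuity this holds for all pairs. Take $w'=w^0$.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Let $H_j$ be the span of the functions $q_j(w_j)$. By Lemma~\ref{factor}, $H_1\cdots H_k\subset H$. The submersion $q$ factors through the product of the affine spaces $\{h\in H_j:h(t^*)=1\}$. Together with Fact~\ref{products}(i), this gives
\begin{equation}\label{equal}
\dim H-1\le\sum_j(\dim H_j-1)\le\dim(H_1\cdots H_k)-1\le\dim H-1.
\end{equation}
So equality holds throughout, and $q_j$ has rank $\dim H_j-1$.

Suppose that $\dim H_j=1$ for some $j$. Then $q$ does not depend on $w_j$. By \eqref{inV} and analyticity, all the $\gamma(z)$ lie in one finite-dimensional space, and hence so does the whole family. But the family contains $P/(q+\vartheta h)$ for all small $\vartheta$, with $P\ne0$ and $h/q$ nonconstant. These functions are linearly independent, a contradiction.

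Thus $\dim H_j\ge2$ for every $j$. Fact~\ref{products}(iii), applied to $H_1$ and $H_2\cdots H_k$, gives $H=\beta\,\Pi_n(\tau)$ with $n=\sum_j(\dim H_j-1)\ge k$. Replacing $V$ by $V/\beta$ in Proposition~\ref{ratio} proves (ii).
\end{proof}

\section{Kernels with one parameter, networks and splines}

For one nonlinear parameter, the theorem determines the kernel itself.

\begin{corollary}\label{one}
Let $p=1$ and $k\ge2$, and suppose that the functions $\gamma(z)$ span an infinite-dimensional space. The family is convexifiable if and only if there are $\beta,\tau\in\FF$, with $\tau$ nonconstant, and a nonconstant analytic function $\omega$ on a subinterval of $W$, such that on this subinterval
\begin{equation}\label{cauchy}
U=\beta\,\Pi_{r-1}(\tau),\qquad U+\RR\gamma(z)=\frac{\beta\,\Pi_r(\tau)}{\tau-\omega(z)}.
\end{equation}
For $U=\{0\}$, this holds if and only if the functions $1/\gamma(z)$ with $\gamma(z)\not\equiv0$ span a two-dimensional space.
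\end{corollary}
\begin{proof}
Choose $2k$ linear functionals that annihilate $U$ and give linearly independent functions of $z$ when applied to $\gamma(z)$. On a short interval these functions form an extended Chebyshev system. So Hermite interpolation at $k$ double nodes is nonsingular, and $N=r+2k$.

Suppose that the family is convexifiable. The linear case is impossible, because the span is infinite-dimensional. Each $q_j$ has rank at most one, so \eqref{equal} gives $\dim H_j=2$, $n=k$ and $\dim V=r+k$. By Fact~\ref{products}(iii), each $H_j$ is a multiple of some $\Pi_1(\tau_j)$, and $H$ is the corresponding multiple of $\Pi_k(\tau_j)$. Thus $\tau_j$ generates the same field as $\tau$, so it is a M\"obius function of $\tau$. After shrinking the neighbourhood and absorbing a fixed factor into $V$, we may therefore take $q(w)=\prod_j(\tau-\omega_j(w_j))$, with each $\omega_j$ nonconstant.

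Let $B=\{b\in\FF:b\,\Pi_{k-1}(\tau)\subset V\}$. By Fact~\ref{products}(i), $\dim B\le r+1$. Varying $w_2,\dots,w_k$ in \eqref{inV} shows that
\[
(\tau-\omega_1(z))\,(U+\RR\gamma(z))\subset B.
\]
For generic $z$ the left side has dimension $r+1$, so equality holds. Varying $z$ gives $U+\tau U\subset B$. If $r\ge1$, Fact~\ref{products} yields $U=\beta\,\Pi_{r-1}(\tau)$ and $B=\beta\,\Pi_r(\tau)$. If $r=0$, then $B=\RR\beta$. This proves \eqref{cauchy}.

Conversely, assume \eqref{cauchy}. Choose generic $w_j$ with distinct values $\omega(w_j)$ and with $\omega'(w_j)\ne0$. Partial fractions give a local diffeomorphism between the parameters $a$ and the pairs $(P,Q)$ with $P\in\beta\,\Pi_{r+k-1}(\tau)$ and $Q$ monic of degree $k$. So Theorem~\ref{main}(ii) holds.

For $r=0$, condition \eqref{cauchy} says that $1/\gamma(z)$ is a multiple of $(\tau-\omega(z))/\beta$. This is the stated rank condition on a subinterval, and it extends to $W$ by analyticity.
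\end{proof}

Networks with one hidden layer have $d+1$ nonlinear parameters in each term.

\begin{corollary}\label{net}
Let $\sigma$ be analytic on $\RR$, let $\gamma((v,b),t)=\sigma(\langle v,t\rangle+b)$, and let $k\ge2$. Let $U$ be $\{0\}$ or the space of polynomials of at most a given total degree. If the family is convexifiable, then $\sigma$ is a rational function when $d=1$, and a polynomial when $d\ge2$.
\end{corollary}
\begin{proof}
Take $\cO=\RR^d$ and the representation of Theorem~\ref{main}(ii). By Fact~\ref{arc}(ii), the second fundamental form of the patch determines $\mu$ up to constants. For the ratio $P/Q(\tau)$, we have $\mu=-dQ(\tau)/Q(\tau)$ up to constants. Hence the spaces
\begin{equation}\label{spaces}
\RR+\mu(T)=\Pi_n(\tau)/Q(\tau),\qquad\{g\in T:\mu(g)\text{ is constant}\}=V/Q(\tau)
\end{equation}
are determined by the patch and the point.

Let $A$ be an affine map of $\RR^d$ close to the identity. Composition with $A$ is an automorphism of $\FF$, and it maps a smaller patch into the patch. So it maps the spaces \eqref{spaces} at $F$ to those at $F\circ A$. If $n=0$, we get $V\circ A=V$.

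If $n\ge1$, the first space generates the field $\RR(\tau)$. So $\tau\circ A$ is a M\"obius function of $\tau$. For $d\ge2$ this is impossible: the direction of $\mathrm{grad}\,\tau$ at a regular point would be preserved by all such $A$ that fix the point. For $d=1$, the Schwarzian derivative of $\tau$ is invariant as a quadratic differential under translations and dilations, so it is zero. We may then take $\tau=t$. The first space in \eqref{spaces} shows that the denominator of $F\circ A$ is proportional to $Q\circ A$, and the second gives $V\circ A=V$ again.

A finite-dimensional space invariant under small translations consists of exponential polynomials. Invariance under dilations forces them to be polynomials. By \eqref{inV}, $\sigma$ is therefore a polynomial if $n=0$ and a rational function if $n\ge1$.
\end{proof}

Free knot splines are not analytic, but they can be treated directly.

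\begin{proposition}\label{spline}
Let $I$ be an interval, $m\ge1$, $k\ge1$, $U=\Pi_m$ and $\gamma(z,t)=(t-z)_+^m$. Consider the parameters with all $c_j\ne0$ and with interior knots $w_1<\dots<w_k$. No continuous open map from a nonempty open convex set to this parameter set makes all the functions $\Psi^f$ quasi-convex.
\end{proposition}
\begin{proof}
Suppose that such a map exists on $\Omega$. Every evaluation $e_t$ is open, because the constant term is a free parameter. By Lemma~\ref{quasiaffine}, its level sets are hyperplane sections.

Fix $x^0\in\Omega$, with last knot $w_k^0$. Shrink $\Omega$ to a ball on which some interior point $\vartheta$ of $I$ lies to the left of $w_k$ and to the right of all other knots. Let $\Lambda$ be the set of $x$ whose spline agrees with that of $x^0$ for $t\le\vartheta$. It is the intersection of $\Omega$ with an affine subspace. It is also the set on which only $(c_k,w_k)$ differs from its value at $x^0$. By openness, $\Lambda$ contains points with $w_k>w_k^0$ and points with $w_k<w_k^0$.

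Take $t=w_k^0$. On the nonempty relatively open subset of $\Lambda$ where $w_k>t$, we have $e_t=e_t(x^0)$. So the level hyperplane of $e_t$ contains all of $\Lambda$. But where $w_k<t$, we have $e_t-e_t(x^0)=c_k(t-w_k)^m\ne0$.
\end{proof}

\section{Examples}

Except in the last example, $k\ge2$.

\begin{example}
Let $d=1$ and $U=\{0\}$. For $e^{zt}$, for $e^{-(t-z)^2}$, and for $t^z$ with $I\subset(0,\infty)$, the reciprocals span an infinite-dimensional space. By Corollary~\ref{one}, none of these families is convexifiable. Exponential sums thus have no spurious local minima, and yet no hidden quasi-convexity in the sense of Definition~\ref{def}.

A rational kernel is not enough. For $1/(1+(t-z)^2)$ the reciprocals span a three-dimensional space, so this family is not convexifiable either.
\end{example}

\begin{example}
Let $\gamma(z,t)=\sigma(t-z)$ have infinite-dimensional span, and let $U=\{0\}$. By Corollary~\ref{one}, the family is convexifiable exactly when $1/\sigma$ satisfies a homogeneous linear differential equation of second order with constant coefficients. This includes $1/s$, $1/\cosh s$ and the logistic function $1/(1+e^{-s})$.

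So univariate logistic networks in which all neurons have the same fixed slope are convexifiable. By Corollary~\ref{net}, this fails when the slopes are free. The same corollary excludes $\tanh$, softplus and sine activations in every dimension.
\end{example}

\begin{example}
The numerators in Theorem~\ref{main} can be genuinely multivariate. Take analytic functions $g_1,\dots,g_l$ and a nonconstant analytic $\tau$ on $\cO$, and let $\omega$ range over an interval outside the range of $\tau$. The kernel $\sum_ib_ig_i(t)/(\tau(t)-\omega)$, with parameters $(b,\omega)$ and $U=\{0\}$, satisfies (ii) with $n=k$ and $V=\spn\{g_i\}\,\Pi_{k-1}(\tau)$.
\end{example}

\begin{example}
The assumption $k\ge2$ is necessary. The family $ce^{zt}$, with $c>0$, is quasi-affine in $(\log c,z)$. It does not satisfy (ii), because the functions $e^{zt}$, with $z$ in an interval, generate a field of infinite transcendence degree.
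\end{example}

\section{Conclusion}

Among sums of at least two terms from an analytic kernel, quasi-convexity of the maximal deviation for all targets singles out linear families and rational functions with a denominator in one hidden variable. Allowing local, continuous or redundant open changes of parameters produces nothing else. The structure exploited in \cite{CL,DSU,PSSU} therefore cannot be transferred in this way to exponential sums, to networks with an analytic non-rational activation, or to free knot splines.

The theorem is not a complexity lower bound. It does not exclude changes of parameters that depend on the target, convex relaxations, or exchange methods. Two cases remain open: sums whose terms come from different kernels, and a single term combined with a linear part $U$.

\end{document}
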